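\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}

\title{Exact and PAC Ranking with Forbidden Queries:\\ Generalized Sorting in $O(n\log^2 n)$ Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies active total ranking of $n$ items when only some pairs or lists may be queried. The noiseless pairwise case is the generalized sorting problem: the admissible pairs form an arbitrary graph, and the only promise is that items adjacent in the true order can be compared. The best previous worst-case bound we know of is $\tilde O(n^{3/2})$ comparisons, against a lower bound of $\Omega(n\log n)$. We prove that $O(n\log^2n)$ comparisons suffice on every graph, and that $O(n\log^3n)$ suffice in polynomial time. The main step needs no promise at all. On any graph, $Q\ge n\,\mathrm{polylog}(n)$ comparisons predict the outcomes of all but $\tilde O(n^2/Q)$ admissible comparisons, which is optimal up to logarithmic factors. We then consider PAC total ranking under the multinomial logit model with unbounded score ratios. If adjacent items and nearly tied items can be compared, then $O(n\epsilon^{-2}\log^2n\log(n/\delta))$ noisy comparisons suffice, whichever other queries are forbidden. This is within an $O(\log^2n)$ factor of the lower bound for unrestricted queries.
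\end{abstract}

\section{Introduction}

Active ranking algorithms save samples by choosing what to ask, and their analysis usually assumes that every question can be asked. Applications often break this assumption. Two products may never be displayed together, two submissions may share no qualified reviewer, and two teams may be unable to meet.

\citet{RLS18} proved that $\Theta(n\epsilon^{-2}\log(n/\delta))$ pairwise or listwise queries are necessary and sufficient for probably approximately correct (PAC) total ranking under the multinomial logit (MNL) model. Their algorithm counts wins in random lists. It relies on two assumptions: every list of the given length is available, and the ratios of the preference scores are bounded. We ask whether ranking still has a near-linear cost when both assumptions are dropped.

The obstacle is already present without noise. When the score ratios tend to infinity, the question becomes the \emph{generalized sorting} problem, in which one sorts by comparing only along the edges of a given graph. Pivoting, merging and binary insertion all fail, because the comparison they need may be forbidden. \citet{HKK11} showed that $\tilde O(n^{3/2})$ comparisons suffice. To our knowledge, this worst-case exponent has not been improved since.

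We reduce the exponent to its optimal value of one. Our results are as follows.
\begin{itemize}
\item \textbf{Approximate orientation (Theorem~\ref{thm:sco}).} On any graph, $O(n\log^2n)$ queries predict all but $O(n\log^2n)$ of the admissible comparisons. The same algorithm attains the optimal trade-off between queries and errors, up to logarithmic factors.
\item \textbf{Generalized sorting (Theorem~\ref{thm:gs}).} On any graph, $O(n\log^2n)$ comparisons suffice. If the admissible comparisons determine only a partial order of width $k$, then $O(kn\log^2n)$ suffice to recover it.
\item \textbf{PAC total ranking (Theorem~\ref{thm:pac}).} For pairwise queries, the bound of \citet{RLS18} survives the removal of both assumptions at the price of a $\log^2n$ factor. The result extends to pairs that can be shown only inside longer lists.
\end{itemize}
These bounds count queries and use an exhaustive search. Each has a polynomial-time version that costs at most one more factor of $\log n$.

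\section{Problem Formulation}\label{sec:pf}

The items are $[n]=\{1,\dots,n\}$. A known simple graph $G$ on $[n]$ lists the admissible pairs. Logarithms are natural unless a base is shown, and $\tilde O$ hides powers of $\log n$. An \emph{arc} $(a,b)$ is an edge directed from its \emph{tail} $a$ to its \emph{head} $b$. It represents the statement that $b$ is preferred to $a$.

A hidden total order directs every edge of $G$. The \emph{width} of this orientation is the largest number of items no two of which are joined by a directed path.

\begin{problem}[Generalized Sorting]\label{p:gs}
A query reveals the direction of one edge. Given that the width is at most $k$, find the directions of all edges.
\end{problem}

The classical problem is $k=1$. This is exactly the case in which consecutive items are adjacent in $G$, so that the edges determine the total order.

In the MNL model, item $i$ has a score $\gamma_i\in\mathbb R$. A query of a list $S$ returns $i\in S$ with probability $e^{\gamma_i}/\sum_{j\in S}e^{\gamma_j}$, independently of all other queries. Each edge $\{a,b\}$ comes with a known list that contains $a$ and $b$ and may be queried. We assume that $a$ or $b$ wins this list with probability at least $1/\beta$. Pairwise queries have $\beta=1$ for all scores. Lists of length $l$ have $\beta\le Cl$ if the ratios $e^{\gamma_i-\gamma_j}$ inside each list are at most $C$.

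An \emph{$\epsilon$-ranking} is a total order in which $\gamma_i\ge\gamma_j-\epsilon$ whenever $i$ is placed above $j$. This implies the requirement $\theta_i\ge\theta_j-\epsilon$ of \citet{RLS18}, where $\theta_i=e^{\gamma_i}$ and $\max_i\theta_i=1$.

\begin{problem}[PAC Total Ranking with Forbidden Queries]\label{p:pac}
Let $\epsilon,\delta\in(0,1)$. Suppose that $G$ contains (i) all consecutive pairs in some ordering of the items by score, and (ii) all pairs with $|\gamma_a-\gamma_b|\le\epsilon$. Find an $\epsilon$-ranking with probability at least $1-\delta$.
\end{problem}

The learner is not told which edges are of these two kinds.

We treat both problems through one deterministic model of imprecise measurement. Let $[z]_B$ denote $z$ clipped to $[-B,B]$. Each vertex has a hidden position $x_a\in\mathbb R$. Each edge has a fixed \emph{reading} $y_{ab}=-y_{ba}$ such that
\begin{equation}\label{eq:reading}
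\big|[y_{ab}]_5-[x_b-x_a]_5\big|\le1 .
\end{equation}
To \emph{read} an edge is to learn this number. An arc $(a,b)$ is \emph{fine} if $y_{ab}\ge-1$, and \emph{wrong} if $y_{ab}<-3$. By \eqref{eq:reading},
\begin{equation}\label{eq:fw}
(a,b)\text{ fine}\ \Rightarrow\ x_a\le x_b+2,
\qquad\qquad
(a,b)\text{ wrong}\ \Rightarrow\ x_a>x_b+2 .
\end{equation}

\begin{problem}[Approximate Orientation]\label{p:ao}
Read few edges, and direct all edges of $G$ so that few arcs are wrong.
\end{problem}

For noiseless comparisons, place the items at $5,10,\dots,5n$ from worst to best and let $y_{ab}=\pm5$. Then ``fine'' means correct and ``wrong'' means incorrect. A reader interested only in generalized sorting can keep this case in mind.

\section{Related Work}

Generalized sorting is a special case of sorting with priced comparisons \citep{CFG02} and is related to matching nuts and bolts \citep{ABF94}. \citet{HKK11} gave the $\tilde O(n^{3/2})$ bound. \citet{KN21} refined it to $\tilde O(\sqrt{mn})$ for graphs with $m$ edges, and obtained $O(n\log(np))$ for random graphs of density $p$ with a planted path. \citet{BR16} used $O((n+q)\log n)$ comparisons when $q$ pairs are forbidden. For width $k$, \citet{JWZZ24} obtained $\tilde O(nk+n^{3/2})$.

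The closest work is that of \citet{LRSZ21}. They showed that for $k=1$, a predicted orientation with $w$ errors can be completed with $O(n\log n+w)$ comparisons. Uniform sampling produces such a prediction from $\tilde O(mn/w)$ comparisons, and balancing the two costs gives $\tilde O(\sqrt{mn})$ again. Our main contribution is to produce the prediction from $\tilde O(n+n^2/w)$ comparisons. Our completion procedure follows their scheme of settled vertices and random certificates, which we adapt to larger width and to imprecise readings.

When queries can be chosen freely, near-linear PAC ranking is known under the MNL model \citep{SBPH15,RLS18,SG19} and under transitivity conditions that allow unbounded ratios \citep{FJO18}. \citet{CLM18} studied listwise selection with unbounded ratios, and \citet{CGK26} studied learning all choice probabilities. \citet{Ailon12} studied active approximate ranking on the complete graph.

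We use several classical tools. Describing a region by a short, greedily chosen sequence is the idea of the graph container method \citep{KW82}. The union bounds over short descriptions are Occam arguments \citep{BEHW87}. The exchangeability estimate and the doubling of weights follow \citet{Clarkson95}, and the majority vote is boosting \citep{Freund95}.

\section{Lower Bound Analysis}

The following bounds are elementary or known. They show how much room is left in our upper bounds, and why Problem~\ref{p:pac} needs condition (ii).

\begin{theorem}[Lower bounds]\label{thm:lb}
The following hold in the worst case for large $n$.
\begin{enumerate}
\item[(a)] For $k\le n/2$, an algorithm that always solves Problem~\ref{p:gs} makes $\Omega(n\log n+nk)$ queries in expectation.
\item[(b)] For $1\le Q\le n^2/100$, an algorithm for Problem~\ref{p:ao} that reads at most $Q$ edges leaves $\Omega(n^2/Q)$ wrong arcs in expectation.
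\item[(c)] For $\beta=1$, $\epsilon\le\sqrt{1/32}$ and $\delta<1/4$, Problem~\ref{p:pac} needs $\Omega(n\epsilon^{-2}\log(n/\delta))$ queries in expectation. Without condition (ii), it needs $\Omega(n^2/\epsilon^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The complete graph gives $\Omega(n\log n)$. For $k\ge2$, arrange the items in layers of size $k-1$, the last possibly smaller, and join consecutive layers completely. This orientation is covered by $k-1$ directed paths. Reversing any one edge leaves it acyclic and of width at most $k$. So all $\Omega(nk)$ edges must be queried.

(b) Let $q=\lceil2\sqrt Q\rceil$ and $r=\lfloor n/(2q)\rfloor$. Take a complete bipartite graph whose sides $A$ and $B$ each consist of $q$ blocks of size $r$. For uniformly random $(i,j)$, use the order $A\setminus A_i<B_j<A_i<B\setminus B_j$. Only the edges between $A_i$ and $B_j$ point from $B$ to $A$.

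Run a deterministic algorithm with every answer pointing from $A$ to $B$. The run is valid for at least $q^2-Q$ of the instances. Any two instances differ on $2r^2$ edges, so the output has fewer than $r^2$ errors on at most one of them. The expected number of errors is thus at least $r^2/2$. Averaging extends this to randomized algorithms.

(c) The first bound is Theorem~3 of \citet{RLS18} with $l=2$. For the second, let $G$ be the path $1,\dots,n$, and let $\gamma_i=\pm2\epsilon i/(n-1)$ with a common unknown sign. An $\epsilon$-ranking reveals the sign through the order of items $1$ and $n$. Each query contributes $O(\epsilon^2/n^2)$ to the Kullback--Leibler divergence between the two cases, and the total must be $\Omega(1)$.
\end{proof}

\section{Algorithm for Approximate Orientation}\label{sec:sco}

Our algorithm for Problem~\ref{p:ao} is StarContainerOrientation (SCO, Algorithm~\ref{alg:sco}). Suppose the graph has about $nd$ edges. A sample of $O(n\log n)$ edges gives an order that is right on all but a small constant fraction of them. Reaching $n$ errors by further sampling would require reading essentially every edge, because an order takes $n\log n$ bits to describe.

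We instead look for a set that holds a small fraction of the arcs and nearly all of the errors. Such a set can be described by only $\tilde O(n/d)$ bits. Sampling arcs at rate $\tilde O(1/d)$ is then enough to check that $\tilde O(n)$ errors lie outside it. We fix the directions outside the set and repeat on the rest.

A \emph{star} is a set of $d$ arcs with a common head, where $d\le n$ is a multiple of $32$. A star is \emph{light} if at most $d/32$ of its arcs are not fine. Fix a family $\mathcal S$ of at most $32n$ disjoint stars.

A sequence $s_1,s_2,\dots$ of stars from $\mathcal S$ gives each vertex $a$ a \emph{time}. This is the least $j$ such that $a$ is the tail of a fine arc of $s_j$, or $\infty$ if there is no such $j$. The \emph{container} of the sequence takes, from every star of $\mathcal S$, the $d/16$ arcs whose tails have the largest times. Ties are broken by vertex index. To compute a container, we need to read only the stars in its sequence.

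\begin{lemma}[Container lemma]\label{lem:cont}
Suppose all stars of $\mathcal S$ are light, and let $\mu$ be a known probability distribution on their wrong arcs. There is a randomized trial that reads $O(n)$ edges and, with probability at least $1/2$, finds a sequence of at most $f=\lceil640n/d\rceil$ stars whose container $C$ has $\mu(C)\ge9/10$. There is also a polynomial-time trial with the same guarantee that reads $O(n\log n)$ edges.
\end{lemma}

\begin{proof}
List the stars from the lowest head to the highest. By \eqref{eq:fw}, the tail of a wrong arc still has no time when its star is reached. On the other hand, each vertex receives a time only once, so only $O(n/d)$ stars can give times to $\Omega(d)$ new vertices. Section~\ref{pf:cont} gives the complete proof.
\end{proof}

\begin{algorithm}[ht]
\caption{StarContainerOrientation$(G,\lambda)$}\label{alg:sco}
\textbf{Input:} a graph $G$ and an integer sampling parameter $\lambda$.\\
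\textbf{Initialize:} $E\gets$ all edges of $G$; $t\gets\lceil9\log n\rceil$.
\begin{algorithmic}[1]
\While{$|E|>512\lambda n$}
\State\label{l:rough} Read $\lambda n$ independent uniform edges of $E$. Choose an order in which $a$ precedes $b$ whenever one of these edges has $y_{ab}>1$. Direct $E$ from earlier to later vertices.
\State $d\gets32\lfloor|E|/(512n)\rfloor$. Split the arcs entering each vertex into stars, with fewer than $d$ arcs left over.
\State\label{l:flag} Sample and read each arc of each star independently with probability $\lambda/d$. Let $\mathcal S$ consist of the stars with at most $\lambda/64$ sampled arcs that are not fine.
\State\label{l:X} Take a new independent sample at the same rate from the stars of $\mathcal S$. Let $X$ be the set of wrong arcs in it, each with weight $1$.
\For{$j=1,\dots,t$}
\State Repeat the trial of Lemma~\ref{lem:cont} until a container $C_j$ holds $9/10$ of the weight of $X$.
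\State Double the weight of every arc in $X\setminus C_j$.
\EndFor
\State $M\gets$ the arcs that lie in more than $t/2$ of $C_1,\dots,C_t$.
\State Fix the directions of all arcs of $\mathcal S$ outside $M$, and remove them from $E$.
\EndWhile
\State Read every edge left in $E$, and direct it so that its reading is nonnegative.
\end{algorithmic}
\end{algorithm}

If $X$ is empty, each $C_j$ is the container of the empty sequence. Let $K$ be a sufficiently large absolute constant. As a safeguard, SCO leaves the loop if a round needs more than $K\log n$ trials or fails to shrink $E$ by a factor of four.

\begin{theorem}[Theoretical performance of SCO]\label{thm:sco}
Let $G$ have at most $n$ vertices, and let $\lambda\ge K\log n$. With probability at least $1-n^{-2}$, SCO reads $O(\lambda n\log n)$ edges and returns an orientation with $O(n\log^3n/\lambda)$ wrong arcs. With the second trial of Lemma~\ref{lem:cont}, it runs in polynomial time and reads $O(n\log^3n)$ additional edges.
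\end{theorem}

\begin{proof}
In each round, $M$ contains all of $X$ and at most one eighth of the arcs. Since $M$ has a short description, few wrong arcs can lie outside it without being sampled. Section~\ref{pf:sco} gives the complete proof.
\end{proof}

Thus a budget $Q$ above a constant multiple of $n\log^2n$ leaves $O(n^2\log^4n/Q)$ errors, which matches Theorem~\ref{thm:lb}(b) up to logarithmic factors. From now on we take $\lambda=\lceil K\log n\rceil$. The numbers of readings and of wrong arcs are then both $O(n\log^2n)$.

\section{Algorithm for Generalized Sorting}\label{sec:das}

It remains to find the errors that SCO leaves. We describe the procedure, DominateAndSettle (DAS, Algorithm~\ref{alg:das}), in a form that serves both Problem~\ref{p:gs} and Problem~\ref{p:pac}.

Fix an orientation of a graph whose vertex set $V$ has at most $n$ elements. Each arc is either \emph{good} or \emph{bad}, and it has a \emph{value}. Reading the arc reveals both. One value is called the \emph{default}.

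For each $A\subseteq V$, we are given a reflexive relation $\sqsubseteq_A$ on $V$ that can be computed from the values of the arcs with heads in $A$. A set $B$ \emph{dominates} $a$ if $a\sqsubseteq_Ab$ for some $b\in B$. We require two properties.
\begin{description}
\item[Soundness.] If $(b,u)$ is a good arc, $(a,u)$ is an arc, and $a\sqsubseteq_Ab$, then $(a,u)$ has the default value.
\item[Progress.] For every $A\ne V$, there is $u\notin A$ such that every set of tails of good arcs into $u$ is dominated by at most $k$ of its own elements.
\end{description}

\begin{algorithm}[ht]
\caption{DominateAndSettle}\label{alg:das}
\textbf{Initialize:} $A\gets\emptyset$; $S_u\gets\emptyset$ for all $u$; all arcs are undetermined.
\begin{algorithmic}[1]
\While{$A\ne V$}
\State\label{l:pick} Choose $u\notin A$ and $B\subseteq S_u$ such that $|B|\le k$ and $B$ dominates all of $S_u$.
\State\label{l:clear} Assign the default value to each undetermined arc $(a,u)$ whose tail is dominated by $B$.
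\If{all arcs into $u$ are determined} $A\gets A\cup\{u\}$.
\Else\ read a uniformly random undetermined arc $(a,u)$, and add $a$ to $S_u$ if the arc is good.
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Theoretical performance of DAS]\label{lem:das}
Suppose both properties hold and $w$ arcs are bad. Then DAS always finds the values of all arcs. With probability at least $1-n^{-2}$, it reads at most $w+O(kn\log^2n)$ arcs.
\end{lemma}

\begin{proof}
A vertex reads an arc only when $k$ elements dominate all of its good samples. After $O(k\log n)$ further samples, such elements typically dominate a constant fraction of its remaining good arcs. Section~\ref{pf:das} gives the complete proof, including the dependence of $A$ on the samples.
\end{proof}

\begin{theorem}[Generalized sorting]\label{thm:gs}
SCO followed by DAS always solves Problem~\ref{p:gs}. It makes $O(kn\log^2n)$ comparisons in expectation and with probability $1-O(n^{-2})$. The polynomial-time version makes $O(n\log^3n+kn\log^2n)$ comparisons. In particular, generalized sorting takes $O(n\log^2n)$ comparisons on every graph.
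\end{theorem}

\begin{proof}
Apply DAS to the orientation returned by SCO. The value of an arc records whether it is correct. Correct arcs are good, and ``correct'' is the default. Let $a\sqsubseteq_Ab$ mean that $b$ is reachable from $a$ along the true directions of the arcs with heads in $A$. Soundness is transitivity of the hidden order.

For progress, let $u$ be the lowest item outside $A$. Every edge between two items below $u$ has its head in $A$, and a directed path between such items stays below $u$. So on these items $\sqsubseteq_A$ is the full reachability order. Any set of tails of good arcs into $u$ lies below $u$. It is dominated by its maximal elements, of which there are at most $k$. This also shows that line~\ref{l:pick} takes polynomial time.

Theorem~\ref{thm:sco} and Lemma~\ref{lem:das} give the bound with probability $1-2n^{-2}$. No edge is queried twice, so the remaining event adds $O(1)$ to the expectation.
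\end{proof}

\section{Algorithm for PAC Total Ranking}\label{sec:ltr}

Noise alone could be removed by repetition. The difficulty in Problem~\ref{p:pac} comes from near ties. Their directions cannot be learned cheaply, and small errors would accumulate along chains of inferences.

Set $x_i=200\gamma_i/\epsilon$. With $O(\beta\epsilon^{-2}\log(n/\delta))$ queries per reading, we can arrange that with high probability
\begin{equation}\label{eq:acc}
\big|y_{ab}-[x_b-x_a]_{200}\big|\le1\qquad\text{for every edge }\{a,b\}.
\end{equation}
LeaderTotalRanking (LTR, Algorithm~\ref{alg:ltr}) first uses SCO to predict which edges join close items, and groups such items around leaders. Few pairs of leaders are close, so DAS can afford to treat all those pairs as bad arcs.

\begin{algorithm}[ht]
\caption{LeaderTotalRanking$(G,\epsilon,\delta)$}\label{alg:ltr}
\begin{algorithmic}[1]
\State\label{l:cover} Make two copies $a^L,a^R$ of each item. For each ordered admissible pair $(a,b)$, join $a^L$ to $b^R$ with reading $y_{ab}+7$. Run SCO on this graph. Call $\{a,b\}$ \emph{predicted close} if SCO outputs both $(a^L,b^R)$ and $(b^L,a^R)$.
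\While{some item $p$ is unassigned}
\State Make $p$ the leader of a new cluster. Read every predicted close edge from $p$ to an unassigned item $a$, and add $a$ to the cluster if $|y_{pa}|\le10$.
\EndWhile
\State\label{l:H} Let $H$ join two leaders whenever an edge of $G$ joins their clusters. If the leaders are adjacent in $G$, use their reading. Otherwise use $\pm200$, with the sign of the reading of one fixed edge between the clusters.
\State Run SCO on $H$. Then run DAS with $k=1$ and the definitions below.
\State\label{l:out} Order the leaders so that $a$ is above $b$ whenever $\Delta_V(a,b)>2$. Replace each leader by its cluster, in any order.
\end{algorithmic}
\end{algorithm}

Readings are taken only when they are requested. In the call to DAS, $V$ is the set of leaders. An arc $(a,b)$ is good if $y_{ab}>100$. Its value is $z_{ab}=-z_{ba}=[y_{ab}]_{80}$, and the default is $80$.

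To define $\sqsubseteq_A$, consider the edges whose arcs have heads in $A$. Such an edge may be traversed from either endpoint $a$ to the other endpoint $b$ if $z_{ab}>-80$, and this step has length $1-z_{ab}$. Let $\Delta_A(a,b)$ be the shortest path distance, which is $\infty$ if no path exists. We write $a\sqsubseteq_Ab$ if $\Delta_A(a,b)\le2$.

\begin{theorem}[Theoretical performance of LTR]\label{thm:pac}
LTR solves Problem~\ref{p:pac} with
\[
O\Big(\frac{\beta\,n\log^2n}{\epsilon^2}\log\frac n\delta\Big)
\]
queries in expectation. Its polynomial-time version has the same bound with $\log^3n$ in place of $\log^2n$.
\end{theorem}

\begin{proof}
We show that $O(n\log^2n)$ arcs of $H$ are bad, and that conditions (i) and (ii) imply the progress property. Section~\ref{pf:pac} gives the complete proof.
\end{proof}

\section{Conclusion}

Forbidding queries increases the worst-case cost of total ranking by at most logarithmic factors, provided that adjacent items, and in the noisy case nearly tied items, remain comparable. The query complexity of generalized sorting lies between $\Omega(n\log n)$ and $O(n\log^2n)$. We have not closed this last gap, and our polynomial-time algorithm uses one further logarithmic factor. Our results also leave open deterministic algorithms and comparisons with arbitrary prices.

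\section{Proof of Lemma~\ref{lem:cont}}\label{pf:cont}

\begin{proof}
Say that a star \emph{marks} the tails of its fine arcs. Both trials use the following observation.

\begin{quote}
$(*)$ Let $e$ be an arc of a star $s\in\mathcal S$. Suppose that some prefix of a sequence leaves the tail of $e$ unmarked, and leaves at most $d/32$ tails of fine arcs of $s$ unmarked. Then $e$ lies in the container of the sequence.
\end{quote}

Indeed, $s$ is light, so at most $d/32+d/32=d/16$ of its tails are unmarked after this prefix. These have strictly larger times than its other tails. Hence all of their arcs are selected.

\medskip\noindent\textbf{First trial.} Draw $f$ independent arcs from $\mu$, and read their stars $s_1,\dots,s_f$ completely. This takes at most $fd=O(n)$ readings. Try every ordering of these stars, and return one that maximizes $\mu(C)$.

For the analysis, fix a total order $\preceq$ on $\mathcal S$ in which the positions of the heads are nondecreasing. Let $C^*$ be the container obtained by listing the sampled stars in this order. Draw one more arc $e$ from $\mu$, and let $s_0$ be its star.

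For $0\le i\le f$, let $N_i$ count the vertices that are marked by $s_i$ but by no $s_j$ with $j\ne i$ and $s_j\preceq s_i$. No vertex is counted for two indices, because one of the two stars precedes or equals the other. So $\sum_iN_i\le n$, and exchangeability gives $\mathbb E N_0\le n/(f+1)$. By Markov's inequality,
\[
\Pr\{N_0>d/32\}\le\frac{32n}{d(f+1)}\le\frac1{20}.
\]

Write $e=(a,b)$, and consider the prefix formed by the stars $s_j\preceq s_0$ with $j\ge1$. By \eqref{eq:fw}, every vertex marked by this prefix has position at most $x_b+2$, whereas $x_a>x_b+2$. So $a$ is unmarked, and $(*)$ gives $e\in C^*$ whenever $N_0\le d/32$.

It follows that $\mathbb E[1-\mu(C^*)]\le1/20$. By Markov's inequality again, $\mu(C^*)\ge9/10$ with probability at least $1/2$. The ordering we return is at least as good.

\medskip\noindent\textbf{Second trial.} Draw $F=\lceil K(n/d)\log n\rceil$ independent arcs from $\mu$, and read their stars completely. Form a bipartite digraph between the vertices and the sampled stars. If the arc of $s$ with tail $a$ is fine, add $a\to s$. If it is wrong, add $s\to a$.

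Give a star with head $b$ the position $x_b+2$. By \eqref{eq:fw}, positions do not decrease along steps $a\to s$, and they strictly increase along steps $s\to a$. So the digraph is acyclic. Go through its stars in any topological order. Append a star to the sequence if more than $d/32$ tails of its fine arcs are still unmarked by the sequence. The resulting sequence has length at most $32n/d\le f$.

Consider a sampled arc with tail $a$ and star $s$, and the prefix built just after $s$ has been considered. At most $d/32$ tails of fine arcs of $s$ are unmarked. Every star that marks $a$ comes after $a$ in the topological order, and $a$ comes after $s$. So $a$ is unmarked. By $(*)$, the container holds all $F$ sampled arcs.

The readings are fixed, so the container of each possible sequence is determined before sampling. There are at most $(32n+1)^{32n/d}$ sequences of length at most $32n/d$. A container of measure less than $9/10$ holds all the samples with probability at most $(9/10)^F$. For large $K$, the product of these two quantities is at most $1/2$.

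This trial runs in polynomial time and reads at most $Fd=O(n\log n)$ edges.
\end{proof}

\section{Proof of Theorem~\ref{thm:sco}}\label{pf:sco}

\begin{proof}
Fix a round, condition on the earlier rounds, and let $c=|E|>512\lambda n$. Then
\[
\frac c{32n}\le d\le\frac c{16n}.
\]
So $\lambda<d\le n$, there are at most $32n$ stars, and at most $c/16$ arcs are left over. For large $K$, each probabilistic assertion below fails with probability at most $n^{-10}$.

\medskip\noindent\textbf{Step 1: The initial directions.} By \eqref{eq:reading}, $y_{ab}>1$ implies $x_a<x_b$, so the order in line~\ref{l:rough} exists. Under this order, every sampled edge becomes a fine arc.

A fixed order that produces more than $2^{-11}c$ arcs that are not fine has this property with probability at most $\exp(-2^{-11}\lambda n)$. A union bound over at most $n!$ orders shows that the chosen order produces at most $2^{-11}c$ such arcs.

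\medskip\noindent\textbf{Step 2: The retained stars.} Apply Chernoff bounds to the sample in line~\ref{l:flag}. Every star with more than $d/32$ arcs that are not fine is rejected, and every star with fewer than $d/128$ is retained. Hence all stars of $\mathcal S$ are light. By Step 1, the rejected stars contain at most $128\cdot2^{-11}c=c/16$ arcs in total. The samples in lines~\ref{l:flag} and~\ref{l:X} have size $O(\lambda n)$, again by Chernoff bounds.

\medskip\noindent\textbf{Step 3: The majority vote.} Given the past, each trial succeeds with probability at least $1/2$, and the algorithm can check success. So $K\log n$ trials suffice to find all $t$ containers.

Each doubling step multiplies the total weight by at most $1.1$. The final total is therefore at most $n^2(1.1)^t$, which is less than $2^{t/2}$ because $t\ge9\log n$. No arc of $X$ can have been doubled $t/2$ or more times. Thus $X\subseteq M$.

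Each container has at most $c/16$ arcs, so $|M|\le c/8$. The edges that stay in $E$ are the leftover arcs, the rejected stars, and $M$. They number at most $c/16+c/16+c/8=c/4$.

\medskip\noindent\textbf{Step 4: The errors.} Condition on $\mathcal S$. The set $M$ is determined by $t$ sequences of at most $f$ stars each. It therefore belongs to a family of at most $(32n+1)^{ft}$ sets, and this family is fixed before line~\ref{l:X}.

Suppose a member of the family omits at least $h$ wrong arcs of $\mathcal S$. It contains $X$ only if none of these arcs is sampled, which has probability at most $e^{-\lambda h/d}$. By a union bound, $M$ omits at most
\[
\frac d\lambda\big(ft\log(32n+1)+10\log n\big)=O\Big(\frac{n\log^2n}\lambda\Big)
\]
wrong arcs of $\mathcal S$. These are the only wrong arcs fixed in this round.

\medskip\noindent\textbf{Step 5: Summing over rounds.} By Step 3, there are at most $\log_2n$ rounds. All of the assertions above hold simultaneously with probability at least $1-n^{-2}$. Each round reads $O(\lambda n+n\log n)$ edges with the first trial, and $O(\lambda n+n\log^2n)$ with the second. The last line reads at most $512\lambda n$ edges and creates no wrong arc. Summing proves the theorem.
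\end{proof}

\section{Proof of Lemma~\ref{lem:das}}\label{pf:das}

\begin{proof}
Progress guarantees that line~\ref{l:pick} can always be executed. Soundness guarantees that line~\ref{l:clear} assigns true values. Every iteration either enlarges $A$ or reads a new arc. So DAS terminates with all values correct. It reads at most $w$ bad arcs, and it remains to count the readings of good arcs, which we call \emph{hits}.

\medskip\noindent\textbf{Step 1: Epochs and blocks.} Divide the hits at each vertex $u$ into consecutive epochs as follows. Let $Z$ be the set of tails of undetermined good arcs into $u$ just before the first hit of an epoch. The epoch contains every subsequent hit made while at least $3|Z|/4$ of these arcs are undetermined. Each vertex has $O(\log n)$ epochs.

Let $s=\lceil(k+5)\log_3(n+1)\rceil$. Cut each epoch into consecutive blocks of $s$ hits, where the last block may be shorter. Call a block \emph{closed} if it is not the last block of its epoch. If there are fewer than $n$ closed blocks in total, the number of hits is $O(sn\log n)=O(kn\log^2n)$.

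\medskip\noindent\textbf{Step 2: A closed block lies in a small set.} Consider a closed block at $u$ and the next hit at $u$. Let $A$ and $B$ be the sets in use at that next hit, and let $F$ be the set of vertices dominated by $B$ under $\sqsubseteq_A$.

By line~\ref{l:pick}, $F$ contains the tails of all hits in the block. By line~\ref{l:clear}, all arcs from $F$ into $u$ are determined. Since the epoch has not ended, $|F\cap Z|\le|Z|/4$. Therefore every hit in the block has the following property.

\begin{quote}
$(**)$ Its tail lies in $F$, although just before the hit at most one third of the undetermined good arcs into $u$ had their tails in $F$.
\end{quote}

\medskip\noindent\textbf{Step 3: Union bound.} Suppose there are $n$ closed blocks. Describe them by a \emph{witness}. It consists of the order in which vertices enter $A$ and, for each block, the vertex $u$, the index of the block's first hit among the hits at $u$, the size $|A|$, and the set $B$. The number of witnesses is at most
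\[
n!\,\big(n^3(n+1)^k\big)^n\le(n+1)^{(k+4)n}.
\]
The arc values are fixed. So a witness specifies in advance $ns$ distinct hits, and a set $F$ for each of them.

Given the past and given that a reading is a hit, its arc is uniform among the undetermined good arcs into $u$. Each specified hit thus satisfies $(**)$ with conditional probability at most $1/3$. Taking these hits in chronological order, the probability that all of them occur and satisfy $(**)$ is at most $3^{-ns}\le(n+1)^{-(k+5)n}$.

Hence the probability of $n$ or more closed blocks is at most $(n+1)^{-n}\le n^{-2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pac}}\label{pf:pac}

\begin{proof}
\textbf{Step 1: Readings.} To compare $a$ and $b$, query their list until one of them wins. This takes at most $\beta$ queries in expectation. Independently of the waiting time, $b$ wins with probability $p=1/(1+e^{\gamma_a-\gamma_b})$.

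For $\epsilon\le1$, the map $p\mapsto[\log(p/(1-p))]_\epsilon$ is $6$-Lipschitz. Apply it to an estimate of $p$ and multiply by $200/\epsilon$ to obtain $y_{ab}$. An estimate within $\epsilon/1200$ gives the inequality in \eqref{eq:acc}. By Hoeffding's inequality, $O(\epsilon^{-2}\log(n/\delta))$ comparisons achieve this with failure probability at most $\delta/n^4$.

We regard the readings of all edges as drawn in advance, and pay for each one when it is first requested. Then \eqref{eq:acc} holds with probability at least $1-\delta/n^2$. If it fails and some step cannot be executed, LTR stops with an arbitrary ranking. At most $n^2$ edges are ever read, so this event adds $O(1)$ readings to the expectation.

From now on, fix readings that satisfy \eqref{eq:acc}. We show that the output is always correct, and that the expected number of readings is $O(n\log^2n)$, or $O(n\log^3n)$ in the polynomial-time version.

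\medskip\noindent\textbf{Step 2: Clusters.} In line~\ref{l:cover}, place $a^L$ at $x_a$ and $a^R$ at $x_a+7$. The readings then satisfy \eqref{eq:reading}. Call an edge of $G$ \emph{exceptional} if one of its two copies becomes a wrong arc, and let $w$ be the number of exceptional edges. By Theorem~\ref{thm:sco} for $2n$ vertices, $w=O(n\log^2n)$ with probability $1-O(n^{-2})$.

If the arc $(a^L,b^R)$ is not wrong, then $y_{ab}\ge-10$. If the arc $(b^R,a^L)$ is not wrong, then $y_{ab}\le-4$. So an edge that is not exceptional has $|y_{ab}|\le10$ if it is predicted close, and $|y_{ab}|\ge4$ otherwise.

Every edge read in the clustering loop either assigns an item or is exceptional. The loop therefore reads at most $n+w$ edges. Every item lies within distance $11$ of its leader.

Two leaders at distance less than $3$ are adjacent by condition (ii), and their reading has absolute value less than $4$. Their edge was not predicted close, since otherwise the later leader would have joined the cluster of the earlier one. So this edge is exceptional.

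Partition the line into half-open intervals of length $3$, and let $n_j$ be the number of leaders in the $j$-th interval. Then $\sum_jn_j^2\le n+2w$. By the Cauchy--Schwarz inequality, the number of pairs of leaders within distance $101$ is at most
\begin{equation}\label{eq:close}
\sum_{h=0}^{34}\sum_jn_jn_{j+h}\le35(n+2w).
\end{equation}

\medskip\noindent\textbf{Step 3: Bad arcs.} Leaders that are not adjacent in $G$ are more than $200$ apart. An edge between their clusters then has a gap of the same sign and of magnitude more than $178$. So the readings defined in line~\ref{l:H} satisfy \eqref{eq:acc}, and each costs one reading in $G$.

A bad arc of $H$ is either wrong or has $-3\le y_{ab}\le100$. In the second case its endpoints are within distance $101$. By Theorem~\ref{thm:sco} and \eqref{eq:close}, there are $O(n\log^2n)$ bad arcs with probability $1-O(n^{-2})$.

\medskip\noindent\textbf{Step 4: Distances.} If $z_{ab}>-80$, then \eqref{eq:acc} gives $x_a-x_b\le1-z_{ab}$. Hence there are no negative cycles, and
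\begin{equation}\label{eq:sound}
x_a-x_b\le\Delta_A(a,b).
\end{equation}
We also claim the following for leaders $a$ and $b$.
\begin{equation}\label{eq:complete}
\text{If }x_a\le x_b\text{ and $A$ contains all leaders with position at most }x_b+11,\text{ then }\Delta_A(a,b)\le2.
\end{equation}

Fix $b$, and use induction on the number of leaders with position in $(x_a,x_b]$. All edges used below have both endpoints in $A$, so they are available in the definition of $\Delta_A$. Steps from a vertex to itself are omitted.

If $x_b-x_a\le200$, condition (ii) supplies a direct step with $z_{ab}\ge-1$, and its length is at most $2$. Otherwise it suffices to find a leader $q$ with $x_a<x_q\le x_b$ and $\Delta_A(a,q)\le0$. If some leader has its position in $[x_a+2,x_a+200]$, take it as $q$. The direct step then has $z_{aq}\ge1$ and length at most $0$.

In the remaining case, no leader lies in $[x_a+2,x_a+200]$, so no item lies in $[x_a+13,x_a+189]$. Let $q$ be a lowest leader above $x_a+200$, so that $x_q\le x_b$. By condition (i), the two consecutive items on either side of this empty interval are adjacent in $G$. The lower one has position at least $x_a$, and the upper one has position at most $x_q$. Their leaders $p'$ and $q'$ are adjacent in $H$ and satisfy
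\[
x_a-11\le x_{p'}<x_a+2,\qquad x_q\le x_{q'}\le x_q+11.
\]
Condition (ii) supplies the steps $a\to p'$ and $q'\to q$, each of length at most $13$. The step $p'\to q'$ has value $80$ and length $-79$. Thus $\Delta_A(a,q)\le0$, which proves \eqref{eq:complete}.

\medskip\noindent\textbf{Step 5: Applying DAS.} Suppose $(b,u)$ is good, so that $x_u-x_b>99$. If $a\sqsubseteq_Ab$, then \eqref{eq:sound} gives $x_u-x_a>97$. An arc $(a,u)$ therefore has value $80$, which proves soundness.

For progress, let $u$ be a lowest leader outside $A$. Take any nonempty set of tails of good arcs into $u$, and let $b$ be a highest element of it. Since $x_b+11<x_u$, \eqref{eq:complete} shows that $b$ dominates the set.

Lemma~\ref{lem:das} now applies with $k=1$. Together with Steps 2 and 3, it gives the claimed number of readings with probability $1-O(n^{-2})$. Since at most $n^2$ edges are read, the same bound holds in expectation.

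\medskip\noindent\textbf{Step 6: Correctness.} After DAS, all values are known. By \eqref{eq:complete} with $A=V$, $\Delta_V(a,b)>2$ implies $x_a>x_b$. The requirements in line~\ref{l:out} are therefore acyclic. By \eqref{eq:sound}, they include every pair of leaders with $x_a>x_b+2$.

Each item is within $11$ of its leader. So whenever item $i$ is placed above item $j$, we have $x_i\ge x_j-24$, and hence $\gamma_i\ge\gamma_j-\epsilon$. The output is an $\epsilon$-ranking. Multiplying the expected number of readings by the cost in Step 1 completes the proof.
\end{proof}

\end{document}
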